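\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\nN}{\mathcal{NN}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\aco}{aco}

\title{Sharp approximation exponents for norm constrained deep neural networks with smooth activation functions}
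\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of $r$-H\"older functions of $d$ variables by wide neural networks of large fixed depth, in terms of a bound $K$ on the product of the layer norms. For tanh, softplus, GELU and similar activation functions, we prove that the exponent in the known lower bound $K^{-2r/(d-2r)}$ is optimal if and only if $r\le d/2-2$. Beyond this threshold new regimes appear. The optimal exponent is $3r/(d+2-2r)$ for $d\ge5$ and $\frac d2-2\le r\le\frac{d-1}2-\frac3{d-2}$, and it is $r$ for $r\ge(d+1)/2$. We also settle the case $d=1$, and give two-sided bounds for the remaining parameters. The upper bound holds for every non-affine Lipschitz activation function. It rests on a decomposition of the target along randomly curved hypersurfaces. The lower bound follows from an estimate of order $K^{3/2}$ for the Gaussian complexity of the derivatives of the networks.

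\medskip\noindent\textbf{Keywords:} approximation theory, deep neural networks, norm constraints. \textit{MSC}: 41A25, 41A46, 68T07.
\end{abstract}

\section{Introduction}

A neural network with activation function $\sigma:\R\to\R$ and depth $L$ is a map
\begin{equation}\label{eq:net}
\phi=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_0,\qquad T_\ell(u)=A_\ell u+b_\ell,
\end{equation}
from $\R^d$ to $\R$, where $\sigma$ acts on each coordinate. Its width $W$ is the largest number of rows of the matrices $A_\ell$.

Such networks are dense in the continuous functions on a cube whenever $\sigma$ is continuous and not a polynomial \citep{leshno}. Quantitative results, such as those of \citet{yarotsky}, usually count neurons or weights. For very wide networks a more informative parameter is a bound $K$ on the product of the norms of the layers, which controls both the Lipschitz constant and the Rademacher complexity \citep{golowich}.

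\citet{jwy} studied the error on the H\"older ball of smoothness $r$ as a function of $K$. For ReLU networks they obtained the upper bound $K^{-r/(d+1)}$ and, if $d>2r$, the lower bound $(K^2L)^{-r/(d-2r)}$. \citet{yz} improved the upper bound to $K^{-r/(\tau-r)}$ for $r<\tau=(d+3)/2$, and showed that a finite $K$ gives arbitrary accuracy if $r>\tau$. \citet{maiale} lowered $\tau$ by $(d-1)/(4d+2)$ with a second hidden layer. See \citet{survey} for a survey that includes tanh networks, and \citet{nn} for the associated function spaces.

Our starting point is the main theorem of \citet{mtd}, which concerns general activation functions. It states the upper bound $W^{-r/d}+K^{-1}$ for $K\gtrsim W$, and the lower bound $(K^2L)^{-r/(d-2r)}$ for $d>2r$. At fixed depth, the best exponent $\alpha$ in an error bound $K^{-\alpha}$ is thus placed between $\min\{1,r/d\}$ and $2r/(d-2r)$. There is no lower bound on the error for $r\ge d/2$.

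In this paper we improve both sides. For the usual smooth activation functions the new bounds determine the exponent in every dimension $d\ge5$, except for $r$ in an interval of length $1+3/(d-2)$. The exponent is not always the one suggested by the Rademacher complexity. For Lipschitz functions of five variables, for example, the earlier range is $[1/5,2/3]$ and the true value is $3/5$. The reason is that a smooth neuron is almost linear on small signals. Producing a high frequency therefore requires signals of unit size, and the norm constraint confines these to a small part of the domain.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes the notation, collects basic estimates and states the main theorem. Section~\ref{sec:upper} proves the upper bound, passing from elementary operations to sums of bumps, then to band-limited functions, and finally to H\"older functions. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} lists what remains open.

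\section{Preliminaries}\label{sec:prelim}

We write $\Omega=[0,1]^d$, $\aco$ for the absolutely convex hull, and $\hat h(\tau)=\int h(t)e^{-i\tau t}\,dt$. The spectrum of a function is the support of its Fourier transform. The letter $\xi$, with indices, denotes uniform random signs.

\subsection{Neural networks}

Let $\|T_\ell\|$ be the largest $1$-norm of a row of $(A_\ell,b_\ell)$. We use the norm constraint of \citet{mtd}.

\begin{definition}
For $K\ge1$, the class $\nN(W,L,K)$ consists of the networks \eqref{eq:net} of width at most $W$ and depth $L$ such that $\prod_{\ell=0}^L\max\{1,\|T_\ell\|\}\le K$.
\end{definition}

For the lower bound we fix the norm of each layer. Given $k_0,\dots,k_L\ge1$, put $\kappa_\ell=k_0\cdots k_\ell$ and define convex sets of functions on $\Omega$ by
\begin{equation}\label{eq:V}
\cV_0=k_0\aco\{1,x_1,\dots,x_d\},\qquad \cV_{\ell+1}=k_{\ell+1}\aco\bigl(\{1\}\cup\{\sigma(g):g\in\cV_\ell\}\bigr).
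\end{equation}
Rounding the norms up to powers of two, we see that $\nN(W,L,K)$ is covered by at most $C_L\log^{L+1}(2K)$ sets $\cV_L$, each with $\kappa_L\le2^{L+1}K$.

\begin{assumption}\label{ass}
The function $\sigma$ is $C^\infty$ and not affine, each of its derivatives of positive order is bounded, and $\sigma''\in L^1(\R)$.
\end{assumption}

Examples are tanh, arctan, the logistic function, softplus, GELU, SiLU and their translates. The function $\log(1+e^t)-\log2$ also has the properties used by \citet{mtd}: slope in $[0,1]$, value $0$ at the origin, and a nonzero quadratic term there.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{ass}, every $g\in\cV_\ell$ satisfies
\begin{gather}
\|g\|_\infty\le C\kappa_\ell,\qquad \|\partial^\alpha g\|_\infty+\|\partial^\alpha(\sigma(g))\|_\infty\le C_\alpha\kappa_\ell^{|\alpha|}\quad(|\alpha|\ge1),\label{eq:der}\\
\int_\Omega|\partial_1^2g|+\int_\Omega|\sigma''(g)|(\partial_1g)^2\le C\kappa_\ell.\label{eq:bv}
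\end{gather}
The constants depend on $\sigma,d,\ell$, but not on $k_0,\dots,k_\ell$.
\end{lemma}

\begin{proof}
Estimate \eqref{eq:der} follows by induction from the chain rule, since $k_{\ell+1}\le k_{\ell+1}^{|\alpha|}$. The function $\Sigma(t)=\int_0^t|\sigma''|$ is bounded. Integration by parts in $x_1$ gives
\[
\int_\Omega|\sigma''(g)|(\partial_1g)^2=\int_\Omega\partial_1(\Sigma(g))\,\partial_1g
\le\|\Sigma\|_\infty\Bigl(2\|\partial_1g\|_\infty+\int_\Omega|\partial_1^2g|\Bigr).
\]
As $\partial_1^2(\sigma(g))=\sigma'(g)\partial_1^2g+\sigma''(g)(\partial_1g)^2$, estimate \eqref{eq:bv} also follows by induction.
\end{proof}

The bound on $\partial_1^2g$ is a form of the frequency control along lines proved by \citet{nn}.

\subsection{Rademacher and Gaussian complexities}

For a class $\mathcal F$ of functions on $\Omega$ we set
\[
\cR_n(\mathcal F)=\sup_{x^1,\dots,x^n\in\Omega}\E\sup_{g\in\mathcal F}\frac1n\Bigl|\sum_{i=1}^n\xi_ig(x^i)\Bigr|,\qquad
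w(\mathcal F)=\E\sup_{g\in\mathcal F}X(g).
\]
Here the $\xi_i$ are independent and $X$ is the isonormal Gaussian process on $L^2(\Omega)$. Let $\cH_p(\mathcal F,\delta)$ be the logarithm of the number of $L^p$ balls of radius $\delta$ needed to cover $\mathcal F$. We use four classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $\rho$ is $1$-Lipschitz and $\rho(0)=0$, then $\cR_n(\rho\circ\mathcal F)\le2\cR_n(\mathcal F)$ \citep[Theorem 4.12]{lt}.
\item Sudakov's and Dudley's inequalities: $c\,\delta\,\cH_2(\mathcal F,\delta)^{1/2}\le w(\mathcal F)\le C\int_0^\infty\cH_2(\mathcal F,t)^{1/2}dt$ for all $\delta>0$ \citep[Theorems 3.18 and 11.17]{lt}.
\item If $\mathcal F$ is bounded by $V\ge\delta$ and its fat-shattering dimension at scale $\delta/4$ is at most $h$, where $h\ge1$, then its restriction to any $n$ points has sup-norm $\delta$-entropy at most $Ch\log^2(2nV/\delta)$ (\citealp{abch}; \citealp[Theorem 12.8]{ab}).
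\item If all derivatives of order at most $d$ of the members of $\mathcal F$ are bounded by $V$, then $\cH_\infty(\mathcal F,\delta)\le C_dV/\delta$ \citep{kt}.
\end{enumerate}

\begin{lemma}\label{lem:rad}
Under Assumption~\ref{ass}, for all $n\ge1$ and $\delta>0$,
\[
\cR_n(\cV_\ell)\le C\kappa_\ell/\sqrt n,\qquad \cH_\infty(\cV_\ell,\delta)\le C(\kappa_\ell/\delta)^2\log^2(2+\kappa_\ell/\delta).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:V} and (F1), $\cR_n(\cV_{\ell+1})\le Ck_{\ell+1}(\cR_n(\cV_\ell)+n^{-1/2})$, which gives the first bound. If $n$ points are shattered at scale $\delta$, then $\cR_n(\cV_\ell)\ge\delta$, so $n\le C(\kappa_\ell/\delta)^2$. For $\delta\ge C\kappa_\ell$ one ball covers $\cV_\ell$. Otherwise we apply (F3) on a grid of mesh $c\delta/\kappa_\ell$ and use that the functions are $C\kappa_\ell$-Lipschitz.
\end{proof}

\subsection{Main results}

Let $r>0$ and $m=\lceil r\rceil-1$. The class $\Lip_r$ consists of the restrictions to $\Omega$ of the functions on $\R^d$ whose derivatives of order at most $m$ are bounded by $1$, and whose derivatives of order $m$ are $(r-m)$-H\"older with constant $1$ in the maximum norm. We abbreviate
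\[
\cE(W,L,K)=\sup_{f\in\Lip_r}\ \inf_{\phi\in\nN(W,L,K)}\|f-\phi\|_{L^\infty(\Omega)}
\]
and introduce two numbers, which differ only in their second entry:
\begin{equation}\label{eq:s}
s_+=\max\Bigl\{1,\ 2-\frac{2r}{d+1},\ \frac{d+2-2r}3,\ \frac d2-r\Bigr\},\quad
s_-=\max\Bigl\{1,\ 2-r,\ \frac{d+2-2r}3,\ \frac d2-r\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $r>0$ and $\eps>0$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Upper bound.} Let $\sigma$ be Lipschitz and not affine. For every $L\ge L_0(d,r,\eps)$ there is $C$ such that
\[
\cE(W,L,K)\le C\,K^{-r/s_++\eps}\qquad\text{for all }K\ge1,\ W\ge K^C.
\]
\item \textbf{Lower bound.} Let $\sigma$ satisfy Assumption~\ref{ass}. For every $L$ there is $c>0$ such that
\[
\cE(W,L,K)\ge c\,K^{-r/s_--\eps}\qquad\text{for all }K\ge1,\ W\ge1.
\]
This remains true if the error is measured in $L^1(\Omega)$.
\end{enumerate}
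The constants $c$ and $C$ depend only on $\sigma,d,r,\eps$ and $L$.
\end{theorem}

Define the \emph{optimal exponent} $\alpha^*$ as the supremum of the $\alpha$ for which $\inf_W\cE(W,L,K)=O(K^{-\alpha})$ at some fixed depth $L$. Comparing the entries in \eqref{eq:s} gives the following.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass} we have $r/s_+\le\alpha^*\le r/s_-$. In particular,
\[
\alpha^*=\begin{cases}
2r/(d-2r)&\text{if } r\le\frac d2-2,\\[2pt]
3r/(d+2-2r)&\text{if } d\ge5\text{ and }\frac d2-2\le r\le\frac{d-1}2-\frac3{d-2},\\[2pt]
r&\text{if } r\ge\frac{d+1}2,\\[2pt]
r/(2-r)&\text{if } d=1\text{ and }r\le1.
\end{cases}
\]
For $r<d/2$, the equality $\alpha^*=2r/(d-2r)$ holds if and only if $r\le d/2-2$.
\end{corollary}

\begin{remark}[Comparison]
For all $d\ge2$ the exponent $r/s_+$ is strictly larger than the exponent $\min\{1,r/d\}$ of \citet{mtd}. Part (ii) strictly improves their lower bound for $d/2-2<r<d/2$, and it also covers $r\ge d/2$. They allow different activation functions within one network, and their construction uses ReLU neurons. Here every neuron uses $\sigma$. This makes (i) stronger, and it is necessary in (ii): with ReLU neurons the error vanishes at finite $K$, as $W\to\infty$, when $r>(d+3)/2$ \citep{yz}.
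\end{remark}

\begin{remark}[Limitations]
The theorem concerns the dependence on $K$. We do not optimize the polynomial width or the depth in (i), nor the dependence of $c$ on $L$. The bounds do not match for $d\in\{2,3,4\}$ and $r<\frac{d+1}2$, or for $d\ge5$ and $\frac{d-1}2-\frac3{d-2}<r<\frac{d+1}2$. In the latter range $1\le s_-\le s_+\le d/(d-2)$.
\end{remark}

\section{Upper bound}\label{sec:upper}

Fix an integer $p\ge1$. Let $\lambda$ be a large power of two, and put
\[
B=\lambda^p,\qquad N=B^p.
\]
Each layer will have norm about $\lambda$, and the final error will be of order $N^{-r}$. In this section, constants $C$ may depend on $\sigma,d,r,p$ and on the depth, but not on $\lambda$ or on the target. All statements hold for $\lambda$ large in terms of these parameters. We write $X\preceq Y$ if $X\le B^cY$, where $c$ depends \emph{only on $d$ and $r$}. The loss $B^c=N^{c/p}$ is negligible for large $p$.

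\subsection{Auxiliary networks}

We first work with convenient activation functions and then replace them by $\sigma$. Choose an even $\chi\in C_c^\infty((-2,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac32,\frac32]$. Choose $\vartheta\in C_c^\infty((-1,1))$ with $\vartheta\ge0$ and $\sum_{k\in\Z}\vartheta(t-k)=1$. A \emph{bump} is one of the functions
\[
\chi(t),\quad\chi(2t),\quad\psi(t):=\chi(4t),\quad\tfrac12t\chi(t),\quad t^j\vartheta(t)\quad(j\in\Z,\ 0\le j\le pr).
\]
All bumps are bounded by $1$ and supported in $(-2,2)$. Let $H=16^d$. Let $\varrho\in C_c^\infty(\R)$ equal $2t^2$ on $[-H,H]$. Let $\iota$ be smooth, odd and nondecreasing, equal to $t$ on $[-H,H]$ and constant on $[2H,\infty)$. The finite family $\mathcal A$ consists of $\varrho$, $\iota$ and the bumps. Define
\[
\cG_0=\aco\{1,x_1,\dots,x_d\},\qquad
\cG_{\ell+1}=\overline{\aco}\,\{\rho(g):\rho\in\mathcal A,\ g\in4\lambda\,\cG_\ell\},
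\]
with the closure taken in $C(\Omega)$.

\begin{lemma}\label{lem:sim}
Let $\sigma$ be Lipschitz and not affine, and fix $\ell\ge0$ and $q,\delta>0$. Every $g\in\cG_\ell$ is within uniform distance $\lambda^{-q}$ of a network \eqref{eq:net} of depth $\ell$ and width at most $\lambda^{C}$, with $\|T_j\|\le4\lambda^{1+2\delta}$ for $j<\ell$ and $\|T_\ell\|\le\lambda^\delta$.
\end{lemma}

\begin{proof}
We start from the ridgelet formula (\citealp{murata,candes}; see \citealp{sm} for unbounded $\sigma$). Since $\sigma$ is not a polynomial, its spectrum is not contained in $\{0\}$. So there is $\eta\in C_c^\infty(\R\setminus\{0\})$ with $\int\sigma\hat\eta=1$. For $\rho\in C_c^\infty(\R)$, the function
\[
k(w,b)=\frac1{2\pi}\int|\tau|\,\eta(\tau)\,\hat\rho(\tau w)\,e^{-i\tau b}\,d\tau
\]
is Schwartz on $\R^2$. Fourier inversion gives $\int k(w,b-wt)\,dw=\rho(t)\hat\eta(b)$, and hence
\[
\rho(t)=\iint\sigma(wt+b)\operatorname{Re}k(w,b)\,dw\,db.
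\]
Restrict the integral to $|w|+|b|\le\lambda^\delta$ and discretize it with mesh $\lambda^{-C}$. We obtain a sum $\tilde\rho(t)=\sum_jc_j\sigma(w_jt+b_j)$ of at most $\lambda^C$ terms such that
\begin{equation}\label{eq:ridge}
\sum_j|c_j|\le C\log\lambda\le\lambda^\delta,\qquad|w_j|+|b_j|\le\lambda^\delta,\qquad\sup_{|t|\le\lambda^2}|\rho-\tilde\rho|\le\lambda^{-q-1}.
\end{equation}
Here $\sum_j|c_j|$ is in fact bounded, and $q$ is arbitrary. Therefore \eqref{eq:ridge} also holds for $\rho=\iota$, because on $[-\lambda^2,\lambda^2]$
\[
\iota(t)=\iota(t)\chi\bigl(\tfrac t{2H}\bigr)+\sum_{0\le j<2\log_2\lambda}\rho_1(2^{-j}t),\qquad
\rho_1(t)=\iota(t)\bigl(\chi(\tfrac t{4H})-\chi(\tfrac t{2H})\bigr).
\]

We now use induction on $\ell$, for all $q$ at once. The case $\ell=0$ is trivial. The members of $\cG_{\ell+1}$ are bounded by $C$ and are $\lambda^C$-Lipschitz. Apply Carath\'eodory's theorem to their restrictions to a grid of mesh $\lambda^{-C}$. It shows that $g\in\cG_{\ell+1}$ is within $\lambda^{-q-1}$ of a sum $\sum_ia_i\rho_i(4\lambda g_i)$ of at most $\lambda^C$ terms, where $\sum_i|a_i|\le1$, $\rho_i\in\mathcal A$ and $g_i\in\cG_\ell$. Replace the $g_i$ by networks of accuracy $\lambda^{-q-3}$ placed in parallel, and replace $\rho_i$ by $\tilde\rho_i$. The total error is at most $\lambda^{-q}$, and \eqref{eq:ridge} gives the bounds on the last two affine maps.
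\end{proof}

The next lemma lets us postpone an amplification and spread it over many layers. Different parts of a network can then share the same layer norms.

\begin{lemma}\label{lem:rules}
Let $\rho$ be a bump.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Amplification.} If $k\ge0$ is an integer, $g\in\lambda^k\cG_\ell$ and $\|g\|_\infty\le H$, then $g\in\cG_{\ell'}$ for all $\ell'\ge\ell+k$.
\item \textbf{Product.} If $g,h\in\cG_\ell$ are bounded by $H$, then $gh\in\cG_{\ell+1}$.
\item \textbf{Horner scheme.} If $g_j\in3\cG_{\ell-j}$ and $\|g_j\|_\infty\le H/2$ for $0\le j\le\ell$, then $\rho(\sum_j\lambda^jg_j)\in\cG_{\ell+1}$.
\item \textbf{Train of bumps.} If $y\in\cG_0$, $j\ge0$ and $|a_k|\le1$, then $\sum_{k\in\Z}a_k\rho(\lambda^jy-k)$ is bounded by $4$ and lies in $\cG_{2j+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $\lambda^{-i}g=\iota(\lambda^{-i}g)$ for $i=k-1,\dots,0$, and then $g=\iota(g)$ repeatedly. For (b), note that $gh=\frac12\varrho(\frac{g+h}2)-\frac12\varrho(\frac{g-h}2)$.

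For (c), put $z_\ell=Z_\ell=g_\ell$, and for $j<\ell$ put $z_j=\iota(\lambda z_{j+1})+g_j$ and $Z_j=\lambda Z_{j+1}+g_j$. By downward induction $z_j\in4\cG_{\ell-j}$. Moreover, at each point either $z_j=Z_j$, or both have modulus at least $H/2$. Hence $\rho(Z_0)=\rho(z_0)\in\cG_{\ell+1}$.

In (d) only the terms with $|k|\le\lambda^j+1$ matter. For these $y-k\lambda^{-j}\in3\cG_0$, so each term lies in $\cG_{j+1}$ by (c). The sum lies in $\lambda^{j+1}\cG_{j+1}$, and at most four terms are nonzero at any point. Now apply (a).
\end{proof}

\subsection{Approximation of multivariate sums of bumps}

The following lemma charges a sum of bumps by local $\ell^2$ norms of its coefficients. It uses random signs to flatten a transform, a device familiar from \citet{ac}.

\begin{lemma}\label{lem:env}
Let $M=B^j$ with $0\le j\le p+1$, let $y_1,\dots,y_d\in\cG_0$, and let $\rho_1,\dots,\rho_d$ be bumps. Suppose that $a:\Z^d\to\R$ satisfies
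\begin{equation}\label{eq:local}
\|a\|_{\ell^2(Q)}\le R^2\quad\text{for every $R\ge1$ and every cube $Q$ of $R^d$ lattice points.}
\end{equation}
Then $G=\sum_ka_k\prod_i\rho_i(My_i-k_i)$ is bounded by $4^d$ and belongs to $\cG_{\ell_j}$, where $\ell_j=(2p+2)(j+1)+d$. In particular $\lambda^{\ell_j}\preceq M^2$.
\end{lemma}

\begin{proof}
Write $\Psi_k=\prod_i\rho_i(My_i-k_i)$. We may assume that $a_k=0$ for $\|k\|_\infty>M+1$. Since $|a_k|\le1$, we have $|G|\le4^d$. By Lemma~\ref{lem:rules}, a product of $d$ trains of bumps at scale $M$ is bounded by $4^d$ and lies in $\cG_{2pj+d+1}$. If $j=0$, then $G$ is a sum of $5^d$ such products, and amplification gives the claim.

Let $j\ge1$ and argue by induction. Take independent signs $\xi_{i,l}$, $1\le i\le d$, $l\in\Z$, and put $\xi_k=\prod_i\xi_{i,k_i}$. The variables $\xi_k$ are orthonormal. For $\nu\in\Z^d$ let
\[
Q_\nu=B\nu+\{0,\dots,B-1\}^d,\qquad a'_\nu=\sum_{k\in Q_\nu}a_k\xi_k.
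\]
For each residue class $e\in(\Z/4\Z)^d$ define
\[
S_e=\sum_{\nu\equiv e}\sum_{k\in Q_\nu}\xi_k\Psi_k,\qquad
G_e=\sum_{\nu\equiv e}a'_\nu\prod_i\chi\Bigl(\frac MBy_i-\nu_i\Bigr).
\]
Suppose that $k\in Q_\nu$, $\nu\equiv e$ and $\Psi_k(x)\ne0$. Then $|My_i(x)/B-\nu_i|\le3/2$ for all $i$, so $G_e(x)=a'_\nu$. Since $\E[a'_\nu\xi_k]=a_k$, we obtain
\begin{equation}\label{eq:split}
G=\sum_e\E[S_eG_e].
\end{equation}

Let $Y$ be the maximum of $|a'_\nu|/\|a\|_{\ell^2(Q_\nu)}$ over the at most $\lambda^C$ blocks on which $a\ne0$. For $q\ge2$, a polynomial of degree $d$ in independent signs has $L^q$ norm at most $q^{d/2}$ times its $L^2$ norm \citep{bonami}. Taking $q=\log\lambda$ gives $\E Y\le C(\log\lambda)^{d/2}\le4^{-d}\lambda$.

If $Y>0$, the array $a'/(YB^2)$ satisfies \eqref{eq:local}. Hence $G_e/(YB^2)$ is bounded by $4^d$ and lies in $\cG_{\ell_{j-1}}$. The same holds for $S_e$, which is a product of $d$ trains, because $\ell_{j-1}\ge2pj+d+1$. The product rule and \eqref{eq:split} give $G\in\lambda^{2p+1}\cG_{\ell_{j-1}+1}$. Amplification yields $G\in\cG_{\ell_j}$.
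\end{proof}

\subsection{Approximation of band-limited functions}

\begin{lemma}\label{lem:low}
Let $1\le\Lambda\le N$, and let $g$ be a real function bounded by $1$ with spectrum in $[-2\Lambda,2\Lambda]^d$. On $\Omega$, the function $g$ is within $CN^{-r}$ of a set $A\,\cG_\ell$ with
\[
\lambda^\ell\preceq\Lambda^2,\qquad A\preceq\max\{1,\Lambda^{d/2-2}\}.
\]
\end{lemma}

\begin{proof}
Let $M$ be the power of $B$ with $B\Lambda\le M<B^2\Lambda$, and let $q=\lceil pr\rceil$. Bernstein's inequality gives $\|\partial^\alpha g\|_\infty\le(2\Lambda)^{|\alpha|}$. By Taylor's formula, $g$ differs on $\Omega$ by at most $CB^{-q}\le CN^{-r}$ from
\[
\sum_{|\alpha|<q}\ \sum_{k\in\{0,\dots,M\}^d}\frac{\partial^\alpha g(k/M)}{\alpha!\,M^{|\alpha|}}\prod_i(Mx_i-k_i)^{\alpha_i}\vartheta(Mx_i-k_i).
\]
The coefficients are bounded by $1$. For each $\alpha$ they satisfy \eqref{eq:local} after division by $\max\{1,(M+1)^{d/2-2}\}$, so Lemma~\ref{lem:env} applies.
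\end{proof}

Lemma~\ref{lem:low} spends a norm $\Lambda^2$ in the hidden layers, however small the amplitude of $g$. The next lemma allows any hidden norm $M^2\in[\Lambda,\Lambda^2)$. Its first step adapts the representation of \citet{maiale} by ridges with varying amplitudes. We bend the ridges at random, on all scales, so that the amplitudes satisfy \eqref{eq:local}.

\begin{lemma}\label{lem:high}
Let $M$ be a power of $B$ with $M<\Lambda\le\min\{M^2,N\}$. Let $g$ be a real Schwartz function bounded by $1$, with spectrum in $\{\zeta:|\zeta_1|\ge\Lambda/2,\ \|\zeta\|_\infty\le2\Lambda\}$. On $\Omega$, the function $g$ is within $CN^{-r}$ of a set $A\,\cG_\ell$ with
\[
\lambda^\ell\preceq M^2,\qquad A\preceq\max\bigl\{(\Lambda/M)^{d+1},\ \Lambda^{d/2+1}M^{-3}\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $D=d-1$, and let $n=B^J$ be the least power of $B$ with $n\ge\Lambda/M$. Then $B\le n\le M$. We use the coordinates $v=\Lambda x_1$ and $u=M(x_2,\dots,x_d)$, and write $F(u,v)=g(x)$. If $d=1$, the variables $u,\omega,\nu$ below are absent and $\varphi=0$.

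The spectrum of $F$ in $v$ lies in $\frac12\le|\tau|\le2$, and $\hat\psi>0$ on $[-3,3]$. Define $\tilde F$ by applying the multiplier $(2\pi)^{-D}|\tau|^D/\hat\psi(\tau)$ to $F$ in the variable $v$. On this band every smooth multiplier acts by convolution with an integrable kernel. Together with Bernstein's inequality, this gives
\begin{equation}\label{eq:Ft}
|\partial_u^\alpha\partial_v^k\tilde F|\le C_{\alpha,k}\,n^{|\alpha|}\qquad(k\in\Z),
\end{equation}
where $\partial_v^k$ is the multiplier $(i\tau)^k$.

Take independent variables $\gamma_{ij\mu},\gamma'_{ij\mu}$, uniform on $[-1,1]$, and define the random function
\[
\varphi=\sum_{j=1}^JB^{2j}\varphi_j,\qquad
\varphi_j(u)=\sum_{i=1}^D\sum_{\mu\in\Z}\Bigl(\gamma_{ij\mu}+\tfrac12\gamma'_{ij\mu}(B^{-j}u_i-\mu)\Bigr)\chi(B^{-j}u_i-\mu).
\]
We have $|\varphi_j|\le8D$, $|\varphi|\le Cn^2$, and $|\partial^\alpha\varphi|\le C_\alpha n$ for $|\alpha|\ge1$.

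\medskip\noindent\emph{Step 1: reconstruction from curved ridges.}
For $\nu\in\{0,\dots,M\}^D$ put $\chi_\nu(u)=\prod_i\chi(u_i-\nu_i)$ and $\vartheta_\nu(u)=\prod_i\vartheta(u_i-\nu_i)$. Define
\[
c_\nu(\omega,t)=\int\chi_\nu(u)\,\tilde F\bigl(u,t+\omega\cdot u+\varphi(u)\bigr)\,du\qquad(\omega\in\R^D,\ t\in\R).
\]
Its Fourier transform in $t$ is
\[
\hat c_\nu(\omega,\tau)=\frac{|\tau|^D}{(2\pi)^D\hat\psi(\tau)}\int\chi_\nu(u)\hat F(u,\tau)e^{i\tau\varphi(u)}e^{i\tau\omega\cdot u}\,du,
\]
where $\hat F$ is the transform in $v$. Fourier inversion, first in $\tau\omega$ and then in $\tau$, gives
\[
\iint c_\nu(\omega,t)\,\psi\bigl(v-\omega\cdot u-\varphi(u)-t\bigr)\,dt\,d\omega=\chi_\nu(u)F(u,v).
\]
By \eqref{eq:Ft} we have $|c_\nu|\le C$. For smooth $h$ with compact support in $u$,
\[
\omega_i\int(\partial_vh)(u,t+\omega\cdot u)\,du=-\int(\partial_{u_i}h)(u,t+\omega\cdot u)\,du.
\]
Use this identity $q$ times, writing $\tilde F=\partial_v^q\partial_v^{-q}\tilde F$. By \eqref{eq:Ft} and the bounds on $\varphi$, we get $|c_\nu(\omega,t)|\le C_q(n/\|\omega\|_\infty)^q$. The slopes with $\|\omega\|_\infty>Bn$ thus contribute at most $Cn^DB^{D-q}\le CN^{-r}$, for a large fixed $q$.

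Put $P=B^2n^2$ and split the $t$-axis into intervals of length $4P$. Since $\sum_\nu\vartheta_\nu\chi_\nu=1$ on $[0,M]^D$, we have on $\Omega$, for every realization of $\varphi$,
\begin{equation}\label{eq:recon}
g=\int_{\|\omega\|_\infty\le Bn}\int_0^{4P}U_{\omega,t}\,dt\,d\omega+O(N^{-r}).
\end{equation}
Here, with $y=(v-\omega\cdot u-t)/P$,
\[
U_{\omega,t}=\sum_{l\in\Z}\sum_\nu c_\nu(\omega,t+4lP)\,\vartheta_\nu(u)\,\psi\bigl(P(y-4l)-\varphi(u)\bigr).
\]

\medskip\noindent\emph{Step 2: the coefficients do not cluster.}
Fix $(\omega,t)\in\R^D\times\R$ and put $X_\nu=c_\nu(\omega,t)^2$. Let $Q\subset\{0,\dots,M\}^D$ be a box whose sides have at most $R$ points. We claim that, for every fixed integer $q\ge1$,
\begin{equation}\label{eq:moment}
\E\Bigl(\sum_{\nu\in Q}X_\nu\Bigr)^q\le\bigl(C(B^2+R/n)^D\bigr)^q.
\end{equation}
We expand the power and condition on all factors but one, as in \citet{jor}. The variable $X_\nu$ depends only on the pairs $(\gamma_{ij\mu},\gamma'_{ij\mu})$ with $|\mu-B^{-j}\nu_i|<3$. Fix a set $Z$ of fewer than $q$ indices, and let $\mathcal F$ be the $\sigma$-field generated by the pairs attached in this way to the members of $Z$. It suffices to prove that
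\begin{equation}\label{eq:cond}
\sum_{\nu\in Q}\E[X_\nu\mid\mathcal F]\le C(B^2+R/n)^D.
\end{equation}

Given $\nu$, let $\delta_i=\min_{\nu'\in Z}|\nu_i-\nu_i'|$, with $\delta_i=\infty$ if $Z$ is empty. Let $j_i$ be the largest $j\in\{1,\dots,J\}$ with $4B^j\le\delta_i$, and let $j_i=0$ if there is none. We show that
\begin{equation}\label{eq:one}
\E[X_\nu\mid\mathcal F]\le C\prod_iB^{-j_i}.
\end{equation}
Let $I=\{i:j_i\ge1\}$. If $I$ is empty, \eqref{eq:one} follows from $|c_\nu|\le C$. Otherwise put $E=\max_iB^{j_i}$, and for $i\in I$ let $\mu_i$ be an integer nearest to $B^{-j_i}\nu_i$. The pairs with indices $(i,j_i,\mu_i)$, $i\in I$, are not among those generating $\mathcal F$. We condition on all other pairs.

On the support of $\chi_\nu$ we have $\chi(B^{-j_i}u_i-\mu_i)=1$ for $i\in I$. Hence, on this support,
\[
t+\omega\cdot u+\varphi(u)=\varphi_*(u)+t'+\sum_{i\in I}\omega_i'(u_i-\nu_i),
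\]
where $\varphi_*$ is fixed by the conditioning and
\[
\omega_i'=\tfrac12B^{j_i}\gamma'_{ij_i\mu_i},\qquad t'=\sum_{i\in I}\bigl(B^{2j_i}\gamma_{ij_i\mu_i}+\omega_i'(\nu_i-B^{j_i}\mu_i)\bigr).
\]
The vector $(\omega',t')$ has a density bounded by $E^{-2}\prod_iB^{-j_i}$, and it satisfies $\|\omega'\|_\infty\le E$ and $|t'|\le2DE^2$. Put
\[
h(u,v)=\chi_\nu(u)\,\chi\Bigl(\frac v{4DE^2}\Bigr)\,(\partial_v^{-|I|}\tilde F)(u,\varphi_*(u)+v).
\]
For these values of $(\omega',t')$, the coefficient $c_\nu(\omega,t)$ equals
\[
c_*(\omega',t')=\int(\partial_v^{|I|}h)\Bigl(u,t'+\sum_{i\in I}\omega_i'(u_i-\nu_i)\Bigr)du.
\]
Apply the Cauchy--Schwarz inequality in the variables $u_i$, $i\notin I$, and Plancherel's theorem first in $t'$ and then in $\tau\omega'$. With \eqref{eq:Ft}, this gives
\[
\iint|c_*|^2\,d\omega'\,dt'\le C\iint|\tau|^{|I|}|\hat h(u,\tau)|^2\,du\,d\tau
\le C\bigl(\|h\|_2^2+\|\partial_v^{|I|}h\|_2^2\bigr)\le CE^2.
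\]
Multiplying by the bound on the density proves \eqref{eq:one}.

By the choice of $j_i$ we have $B^{-j_i}\le1/n+\min\{1,4B/\delta_i\}$. The sum of this quantity over at most $R$ values $\nu_i\in\{0,\dots,M\}$ is at most $R/n+CqB\log M\le R/n+B^2$. This proves \eqref{eq:cond}, and hence \eqref{eq:moment}.

\medskip\noindent\emph{Step 3: realization.}
Fix $(\omega,t)$ in the domain of integration in \eqref{eq:recon}. The coefficients of the affine function $y$ of $x$ have $1$-norm at most $(\Lambda+DBnM+4P)/P\le5M/n$. The $l$-th term of $U_{\omega,t}$ vanishes unless $|y-4l|\le Cn^2/P\le3/4$. Therefore $U_{\omega,t}=S\,G$ on $\Omega$, where
\begin{gather*}
S=\psi\bigl(P\varsigma-\varphi\bigr),\qquad\varsigma=\sum_l(y-4l)\chi(y-4l),\\
G=\sum_{|4l|\le BM/n}\ \sum_\nu c_\nu(\omega,t+4lP)\,\chi(2(y-4l))\,\vartheta_\nu(u).
\end{gather*}

Write $M=B^{j_0}$. The function $\varphi_j$ is a sum of $2D$ trains of bumps at scale $B^{j_0-j}$, and $\varsigma$ is twice a train at scale $BM/n=B^{j_0-J+1}$. By Lemma~\ref{lem:rules}(d) and (a),
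\[
\varphi_j\in\cG_{2p(j_0-j)+3},\qquad\varsigma\in\cG_{2p(j_0-J+1)+3}.
\]
These functions are bounded by $H/2$, and $P\varsigma-\varphi=\lambda^{2p(J+1)}\varsigma-\sum_j\lambda^{2pj}\varphi_j$. The Horner scheme with $\ell=2p(j_0+2)+3$ gives $S\in\cG_{2p(j_0+2)+4}$.

The function $G$ has the form considered in Lemma~\ref{lem:env}, with $y_1=y/M\in\cG_0$ and $y_i=x_i$ for $i\ge2$. Let $a$ be its array of coefficients, and let $Y$ be the supremum of $\|a\|_{\ell^2(Q)}/R^2$ over the cubes in \eqref{eq:local}. There are at most $\lambda^q$ pairs consisting of an index $l$ and a box in $\{0,\dots,M\}^D$, for some fixed $q$. By \eqref{eq:moment} with this $q$, the maximum over these pairs of $(B^2+R/n)^{-D}\sum_\nu c_\nu(\omega,t+4lP)^2$ has expectation at most $C\lambda$. A cube of side $R$ meets at most $\min\{R,BM/n\}$ values of $l$. Consequently
\[
\E Y\preceq\max_{1\le R\le M}\frac{\min\{R,M/n\}^{1/2}\max\{1,R/n\}^{D/2}}{R^2}\le\max\Bigl\{1,\frac{(M/n)^{d/2}}{M^2}\Bigr\}.
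\]
For the last inequality, note that the quotient is at most $1$ if $R\le n$ or $D\le3$, and that it is nondecreasing on $[n,M]$ if $D\ge4$.

By Lemma~\ref{lem:env} and the product rule, $U_{\omega,t}\in Y\cG_\ell$ for an $\ell$ that does not depend on $\omega,t,\varphi$ and satisfies $\lambda^\ell\preceq M^2$. The domain of integration in \eqref{eq:recon} has volume $4P(2Bn)^D\preceq n^{d+1}$. Take expectations in \eqref{eq:recon}. Since $\cG_\ell$ is closed and absolutely convex, $g$ is within $CN^{-r}$ of $A\,\cG_\ell$ with
\[
A\preceq n^{d+1}\max\{1,(M/n)^{d/2}M^{-2}\}.
\]
As $\Lambda/M\le n\le B\Lambda/M$, this is the stated bound.
\end{proof}

\subsection{Approximation of a H\"older function}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Write $s=s_+$. Extend $f\in\Lip_r$ to $\R^d$ and multiply it by a fixed smooth cutoff equal to $1$ on $\Omega$. Let $\Pi_\Lambda$ be the Fourier multiplier $\prod_i\chi(\zeta_i/\Lambda)$. Its kernel has integral $1$ and vanishing higher moments, so Taylor's formula gives $\|f-\Pi_Nf\|_\infty\le CN^{-r}$. We decompose
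\[
\Pi_Nf=\Pi_1f+\sum_{\Lambda=2,4,\dots,N}(\Pi_\Lambda-\Pi_{\Lambda/2})f.
\]
Changing one factor of the multiplier at a time splits each difference into $d$ real Schwartz functions. The $i$-th has spectrum in $\{|\zeta_i|\ge\Lambda/2,\ \|\zeta\|_\infty\le2\Lambda\}$. Its kernel is a dilate of a fixed Schwartz function with vanishing moments, so this piece is bounded by $C\Lambda^{-r}$. We count $\Pi_1f$ as a piece with $\Lambda=1$.

Let $M$ be the least power of $B$ with $M^2\ge N^s$. Then $N\le M^2\preceq N^s$, because $s\ge1$. We claim that each piece is within $C\Lambda^{-r}N^{-r}$ of a function
\begin{equation}\label{eq:piece}
h\in A\,\cG_\ell\quad\text{with}\quad\max\{1,A\}\,\lambda^\ell\preceq N^s.
\end{equation}

If $\Lambda\le M$, Lemma~\ref{lem:low} gives $\max\{1,A\}\lambda^\ell\preceq\max\{\Lambda^2,\Lambda^{d/2-r}\}\preceq N^s$.

If $M<\Lambda\le N$, then $s<2$, and so $d/2-r<2$. Lemma~\ref{lem:high}, after a permutation of the coordinates, gives $\lambda^\ell\preceq N^s$ and
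\[
A\preceq\max\bigl\{\Lambda^{d+1-r}M^{-d-1},\ \Lambda^{d/2+1-r}M^{-3}\bigr\}.
\]
Both entries are monotone in $\Lambda$. At $\Lambda=M$ they equal $M^{-r}$ and $M^{d/2-2-r}$, which are at most $1$. At $\Lambda=N$ they are at most
\[
N^{(d+1)(1-s/2)-r}\le1\qquad\text{and}\qquad N^{(d+2-2r-3s)/2}\le1,
\]
by the second and third entries of $s_+$. Thus $A\preceq1$, which proves \eqref{eq:piece}.

Each $h$ is bounded by $C$. By amplification, $h/\lambda\in\cG_L$ whenever $L\ge sp^2+c_0p$, where $c_0$ depends only on $d$ and $r$. There are at most $C\log\lambda$ pieces, so $f$ is within $CN^{-r}$ of $\lambda^2\cG_L$. Lemma~\ref{lem:sim} with $\delta=1/L$ now yields
\[
\cE\bigl(\lambda^C,L,\lambda^{L+6}\bigr)\le C\lambda^{-rp^2}.
\]
Given a large $L$, take the largest $p$ with $sp^2+c_0p\le L$. Then $rp^2/(L+6)\to r/s$ as $L\to\infty$, so this ratio exceeds $r/s-\eps$ for $L\ge L_0(d,r,\eps)$. For large $K$, let $\lambda$ be the largest power of two with $\lambda^{L+6}\le K$. For bounded $K$ the zero network suffices.
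\end{proof}

\section{Lower bound}\label{sec:lower}

In this section $\sigma$ satisfies Assumption~\ref{ass}, and constants depend on $\sigma,d,r,\eps$ and $L$. The derivative of a network is $K$ times an absolutely convex combination of products of functions $\sigma'(g)$, so the contraction principle suggests a complexity of order $K^2$. The second term in \eqref{eq:bv} saves a factor $\sqrt K$.

\begin{lemma}\label{lem:grad}
Let $\kappa=\kappa_L$ and $\partial_1\cV_\ell=\{\partial_1g:g\in\cV_\ell\}$. Then $w(\partial_1\cV_L)\le C\kappa^{3/2}\log^{2L}(2\kappa)$.
\end{lemma}

\begin{proof}
Put $w_\ell=w(\partial_1\cV_\ell)$ and $\mathcal U_\ell=\{\partial_1(\sigma(g)):g\in\cV_\ell\}$. We have $w_0\le k_0$. Since $0\in\mathcal U_\ell$, definition \eqref{eq:V} gives $w_{\ell+1}\le2k_{\ell+1}w(\mathcal U_\ell)$.

Let $g_0,g_1\in\cV_\ell$ and $e=g_1-g_0$. By convexity, $g_t=g_0+te$ belongs to $\cV_\ell$ for $0\le t\le1$. Write
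\[
\sigma(g_1)-\sigma(g_0)=a\,e,\qquad a=\int_0^1\sigma'(g_t)\,dt.
\]
Then $|a|\le C$. By \eqref{eq:bv} and the boundedness of $\sigma''$,
\[
\|\partial_1a\|_2\le\int_0^1\|\sigma''(g_t)\,\partial_1g_t\|_2\,dt\le C\sqrt{\kappa_\ell}.
\]
The product rule now gives
\[
\|\partial_1(\sigma(g_1))-\partial_1(\sigma(g_0))\|_2\le C\|\partial_1e\|_2+C\sqrt{\kappa_\ell}\,\|e\|_\infty.
\]
Take a common refinement of two coverings of $\cV_\ell$, one for each seminorm on the right. Sudakov's inequality and Lemma~\ref{lem:rad} give
\[
\cH_2(\mathcal U_\ell,\delta)\le\cH_2(\partial_1\cV_\ell,c\delta)+\cH_\infty(\cV_\ell,c\delta/\sqrt{\kappa_\ell})
\le\frac C{\delta^2}\Bigl(w_\ell^2+\kappa_\ell^3\log^2(2+\kappa^{3/2}/\delta)\Bigr).
\]
We use this bound in Dudley's integral for $\kappa^{-d-1}\le\delta\le C\kappa$. By \eqref{eq:der}, the entropy vanishes for larger $\delta$. For smaller $\delta$, \eqref{eq:der} and (F4) bound it by $C\kappa^{d+1}/\delta$, which contributes at most $C$ to the integral. Hence
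\[
w_{\ell+1}\le Ck_{\ell+1}\bigl(w_\ell+\kappa_\ell^{3/2}\bigr)\log^2(2\kappa).
\]
Since $k_{\ell+1}\le k_{\ell+1}^{3/2}$, the lemma follows by induction.
\end{proof}

We test the networks against sums of disjoint bumps, as in \citet{jwy} and \citet{mtd}. Our bumps have vanishing moments, which allows integration by parts.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix an integer $q\ge2$ with $(q-r)(1+\eps/r)>q$. Choose a nonzero $\eta\in C_c^\infty((0,1)^d)$ and put $\theta=\partial_1^q\eta$. For an integer $N\ge1$ and independent signs $\xi_k$, $k\in\{0,\dots,N-1\}^d$, let
\[
Z_\xi(x)=\sum_k\xi_k\,\theta(Nx-k),\qquad f_\xi=N^{-r}Z_\xi.
\]
The summands have disjoint supports. So the derivatives of $f_\xi$ of order $j\le m$ are $O(N^{j-r})$, and those of order $m$ have increments $O(N^{m-r}\min\{1,N\|x-x'\|_\infty\})$. After multiplying $\eta$ by a small constant, $f_\xi\in\Lip_r$ for all $N$ and $\xi$.

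Let $\cE_1\le\cE(W,L,K)$ be the worst-case error in $L^1(\Omega)$. Since $\int f_\xi Z_\xi=N^{-r}\|\theta\|_2^2$, we have
\begin{equation}\label{eq:dual}
N^{-r}\|\theta\|_2^2\le\|\theta\|_\infty\,\cE_1+\Gamma\bigl(\nN(W,L,K)\bigr),\qquad
\Gamma(\mathcal F):=\E\sup_{\phi\in\mathcal F}\Bigl|\int_\Omega Z_\xi\,\phi\Bigr|.
\end{equation}

Consider a set $\cV_L$ with $\kappa_L\le2^{L+1}K$. We bound $\Gamma(\cV_L)$ in four ways.
\begin{enumerate}[label=(\arabic*)]
\item Integrating by parts $q$ times and using \eqref{eq:der} gives $\Gamma(\cV_L)\le C(K/N)^q$.
\item Integrating by parts twice and using \eqref{eq:bv} gives $\Gamma(\cV_L)\le CKN^{-2}$.
\item Integrating by parts once gives
\[
\int Z_\xi\,\phi=-\frac1N\sum_k\xi_k\int(\partial_1^{q-1}\eta)(Nx-k)\,\partial_1\phi(x)\,dx.
\]
The functions $(\partial_1^{q-1}\eta)(Nx-k)$ are orthogonal, with a common norm of order $N^{-d/2}$. By Jensen's inequality, replacing the signs by standard Gaussian variables costs at most a factor $\sqrt{\pi/2}$, and an orthogonal projection does not increase $w$. Since $\cV_L$ is symmetric, Lemma~\ref{lem:grad} gives
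\[
\Gamma(\cV_L)\le CN^{-1-d/2}\,w(\partial_1\cV_L)\le CK^{3/2}N^{-1-d/2}\log^{2L}(2K).
\]
\item We have $\int Z_\xi\phi=\int_\Omega\theta(y)\,N^{-d}\sum_k\xi_k\phi((k+y)/N)\,dy$. Lemma~\ref{lem:rad} gives $\Gamma(\cV_L)\le CKN^{-d/2}$.
\end{enumerate}
Summing over the sets $\cV_L$ that cover $\nN(W,L,K)$, we obtain
\[
N^r\,\Gamma\bigl(\nN(W,L,K)\bigr)\le C\log^{3L+1}(2K)\,
\min\Bigl\{\frac{K^q}{N^{q-r}},\ \frac K{N^{2-r}},\ \Bigl(\frac K{N^{(d+2-2r)/3}}\Bigr)^{3/2},\ \frac K{N^{d/2-r}}\Bigr\}.
\]
The four entries correspond, in order, to the four entries of $s_-$. Take $N=\lceil C_1K^{1/s_-+\eps/r}\rceil$ with $C_1\ge1$, and use the entry at which the maximum defining $s_-$ is attained. That entry is at most $(C_1K)^{-c}$ for some $c>0$; for the first entry this follows from the choice of $q$. If $C_1$ is large, the right-hand side is therefore at most $\|\theta\|_2^2/2$ for every $K\ge1$. Now \eqref{eq:dual} gives $\cE_1\ge cN^{-r}\ge c'K^{-r/s_--\eps}$.
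\end{proof}

\section{Conclusions}\label{sec:concl}

For smooth activation functions, the Rademacher complexity gives the correct approximation exponent exactly when $r\le d/2-2$. For smoother targets there are stronger obstructions: first the complexity of the derivatives of the networks, and eventually the size of their higher derivatives. Our construction shows that each of these is sharp on a range of $r$.

Three questions remain open. The first is the value of $\alpha^*$ where $s_-<s_+$. The second is the smallest width at which the optimal exponent is attained. The third is the behaviour of the error when the depth grows with $K$.

\end{document}
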